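\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cN}{\mathcal{N}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sample Complexity of Forward-Stable ResNets of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric post-activation residual network (ResNet-S) is nonexpansive at every depth when its convolutions have norm at most $\sqrt2$. In this work, we quantify what this stability gives for generalization under weight decay. We consider one residual block with any number of layers, $d$ channels, free biases, and nonexpansive input and output layers. The inputs have $d_0$ channels and norm at most one, and the squared Frobenius norms of the filters sum to at most $R$. We show that such a network can be compressed, with mean-square error $\varepsilon^2$, into an ordinary ResNet with $O(R\varepsilon^{-2}+R\log^4(2R))$ residual filters. Its Rademacher complexity on $N$ samples is at most $\sqrt{(R+d_0)d/N}$, up to logarithms that do not involve the depth. For $d_0=d$, $48\lceil\log_2R\rceil\le d\le R$, and $N\ge Rd$, this is optimal up to logarithms and a factor $d^{\delta}$, for every $\delta>0$. If the norms of the convolutions stay away from $\sqrt2$, the complexity is also at most $R^{3/2}/\sqrt N$ up to logarithms, independently of both depth and width. In contrast, the variant ResNet-D, whose features cannot grow, shatters exponentially many points in $R$ with three channels.
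\end{abstract}

\keywords{Residual Neural Networks, Stability, Dissipation, Weight Decay, Rademacher Complexity, Compression.}

\section{Introduction}

Residual networks \cite{he} can be trained with hundreds of layers, and their test accuracy often improves with depth. One explanation treats the network as a discretized dynamical system, whose behavior should settle as the depth grows. Zhang and Schaeffer \cite{zs} developed this view for the original, post-activation architecture. There the ReLU that follows the skip connection is a projection onto the nonnegative orthant, so the continuous limit is a differential inclusion with an obstacle. They studied two stable variants. In ResNet-D, a sign constraint limits the growth of the features. In ResNet-S, which uses the symmetric residual of \cite{chang,ruthotto}, every layer is nonexpansive if its convolution has norm at most $\sqrt2$. The residual filters of both are trained with a squared Frobenius penalty. The authors of \cite{zs} suggested that stability is a reason for good generalization, and they closed by asking how different stabilizers affect it. We answer this question for their two variants, in the worst-case sense of uniform convergence.

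Stability cannot be the whole answer. Symmetric layers have become a standard component of $1$-Lipschitz networks \cite{meunier,sherry}, and together with nonexpansive affine maps they approximate every $1$-Lipschitz function \cite{goujon,murari2}; see also \cite{murari1}. Without a penalty, the class therefore suffers from the curse of dimensionality. The question is how the complexity depends on the value $R$ of the penalty when the depth is unlimited.

Several bounds address this question. In \cite{yun}, the Rademacher complexity of a ResNet is bounded independently of its size, but with a product over the layers that can be exponential in $R$. The bound in \cite{marion} is independent of depth if the weights vary slowly from layer to layer, and it is also exponential in the norm of the weights. Related bounds for ResNets and their continuous limits appear in \cite{huang,hanson}, and it is suggested in \cite{hanson} that stable dynamics should allow better ones. The spectrally normalized bound of \cite{bartlett} grows when a fixed budget is spread over more layers (see \cite[Section 4.2]{marion}). The closest result is that of Jacot, Choi, and Wen \cite{jacot}. For fully connected pre-activation layers of width $d$ that are nonexpansive, and with the biases included in the penalty, their complexity term is of order $R\sqrt{d/N}$. This corresponds to $R^2d$ samples.

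\subsection{Contributions of this Work}

We show that ResNet-S needs only $Rd$ samples, up to logarithms, and that this is nearly optimal. The results concern one residual block of arbitrary length, with periodic $3\times3$ convolutions, and without batch normalization or intermediate pooling. The inputs have $d_0$ channels and norm at most one, and the input and output layers are nonexpansive. The biases in the block are unrestricted.

\begin{enumerate}[label=(\roman*)]
\item Under the stability condition $\|A^n\|\le\sqrt2$ of \cite{zs}, the block can be compressed to $O(R\varepsilon^{-2}+R\log^4(2R))$ filters with mean-square error $\varepsilon^2$ (Theorem \ref{thm:compress}). The count does not depend on depth, width, or resolution.
\item Under the same condition, the Rademacher complexity is at most $\sqrt{(R+d_0)d/N}$ up to logarithms (Theorem \ref{thm:upper}). If $\|A^n\|^2\le2-\kappa$, it is also at most $C_\kappa R^{3/2}/\sqrt N$ up to logarithms, at every width (Theorem \ref{thm:wide}).
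\item For $d_0=d$, $48\lceil\log_2R\rceil\le d\le R$, and $N\ge Rd$, the complexity is at least $c_\delta\sqrt{Rd^{1-\delta}/N}$ for every $\delta\in(0,1)$ (Theorem \ref{thm:lower}).
\item With three channels and the same penalty, ResNet-D shatters $2^{\lfloor(R-4)/6\rfloor}$ points with margin $1/2$ for $R\ge10$ (Theorem \ref{thm:D}).
\end{enumerate}

The gain from $R^2$ to $R$ comes from dissipation. A symmetric layer loses energy when its filters are active, and the total loss along a trajectory is at most one. We sample the filters so that the variance created by each layer is a small multiple of the energy that it loses. Nonexpansiveness keeps these errors from growing, so the final variance is small at every depth. The main difficulty is the endpoint $\|A^n\|=\sqrt2$, where a layer can be fully active and lose nothing.

Several of our tools are known. Sampling a sum to obtain a cover is Maurey's method \cite{pisier}, and sampling the generators of a flow is the idea of the random product formula in \cite{campbell}. Unbiased descriptions of networks were developed in \cite{dg1,dg2}. Leverage-score regression \cite{drineas}, followed by importance sampling of the remainder, is used in \cite{frob} to compress feedforward networks. The multilevel estimator in Theorem \ref{thm:wide} is that of \cite{rhee}, and the lower bound is inspired by locally decodable codes \cite{yekhanin}.

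\subsection{Overview}

Section \ref{sec:basic} defines the networks and records the dissipation inequality. Section \ref{sec:compress} contains the compression theorem, and Section \ref{sec:sample} contains the upper and lower bounds on sample complexity. All proofs are in Appendix \ref{sec:proof}. The standard results that they use are stated in Appendix \ref{sec:aux}.

\section{Basic Properties of ResNet-S}\label{sec:basic}

Throughout, $R\ge1$. The letter $C$ denotes an absolute constant that may change from line to line, and a subscript indicates dependence on a parameter.

\subsection{Convolutions and the Network Class}

\begin{notation}
A feature with $d$ channels is a map $x$ from a periodic two-dimensional grid with $p$ pixels to $\R^d$. We write $|\cdot|$ for the Euclidean norm and set $\|x\|^2:=p^{-1}\sum_q|x(q)|^2$. The patch operator $T$ assigns to each pixel the vector in $\R^{9d}$ formed by its $3\times3$ neighborhood, so $\|T\|=3$. Matrices act on features pixel by pixel. A convolution with $k$ output channels is an operator $A=KT$ with $K\in\R^{k\times9d}$, and the rows $K_i$ of $K$ are its \textit{filters}. Biases are constant on each channel. The global average $P_gx:=p^{-1}\sum_qx(q)$ satisfies $|P_gx|\le\|x\|$.
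\end{notation}

Fully connected networks are the special case of constant images and filters that use only the center pixel.

\begin{definition}\label{def:class}
A \textit{ResNet-S} maps an input $x^0$ with $d_0$ channels to $f(x^0)\in\R$ through features with $d$ channels:
\begin{subequations}\label{eq:net}
\begin{align}
x^1&:=A^0x^0+b^0,\\
x^{n+1}&:=\left(x^n-(A^n)^T(A^nx^n+b_1^n)_++b_2^n\right)_+,\qquad n=1,\dots,L,\label{eq:layer}\\
f(x^0)&:=w\cdot P_gx^{L+1}+b,
\end{align}
\end{subequations}
where $A^n=K^nT$. The class $\F(R)$ consists of all such $f$, with any depth $L\ge1$ and any number of filters in each residual layer, for which
\begin{align}
\|A^0\|\le1,\qquad \|A^n\|\le\sqrt2\ \ (n\ge1),\qquad |w|\le1,\qquad |f(0)|\le1,\label{eq:stable}
\end{align}
and $\sum_{n=0}^L\|K^n\|_F^2\le R$. For $\kappa\in(0,1]$, the subclass $\F_\kappa(R)$ requires $\|A^n\|^2\le2-\kappa$ for $n\ge1$. Inputs always satisfy $\|x^0\|\le1$.
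\end{definition}

The first three conditions in Equation \eqref{eq:stable} are those of the stability theorem for ResNet-S in \cite{zs}. The fourth only fixes the additive constant. An \textit{ordinary} post-activation layer has the form
\begin{align}
x^{n+1}=\left(x^n-A_2^n(A_1^nx^n+b_1^n)_++b_2^n\right)_+.\label{eq:ordinary}
\end{align}
It is a \textit{ResNet-D} layer if the entries of $A_2^n$ are nonnegative.

\begin{definition}
The \textit{Rademacher complexity} of a class $\F$ is
\begin{align*}
\Rad_N(\F):=\sup_{\|x_1\|,\dots,\|x_N\|\le1}\ \E\sup_{f\in\F}\frac1N\sum_{i=1}^N\zeta_if(x_i),
\end{align*}
where the $\zeta_i$ are independent uniform signs. A set is \textit{shattered with margin $\gamma$} if every assignment of the values $\pm\gamma$ to its points is attained by some $f\in\F$. We write $\cN(\F,\varepsilon)$ for the covering number in the indicated norm.
\end{definition}

\subsection{Activation and Dissipation}

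We measure features relative to those of the zero input. This turns each ReLU into a map
\begin{align*}
\varphi_\beta(t):=(t+\beta)_+-\beta_+=\max\{t-(-\beta)_+,\,-\beta_+\},\qquad \beta\in\R,
\end{align*}
and we let $\varphi_\infty$ be the identity. Each $\varphi_\beta$ is nondecreasing, $1$-Lipschitz in $t$ and in $\beta$, and zero at $t=0$. Its values on $[-M,M]$ do not change if $\beta$ is clipped to $[-M,M]$.

\begin{proposition}\label{prop:basic}
The family $\{\varphi_\beta\}$ is closed under composition. For a network in $\F(R)$, let $y^n$ be the difference between the features $x^n$ of the input $x^0$ and those of the zero input. Then $y^1=A^0x^0$ and
\begin{align}
y^{n+1}=\theta^n(F_n(y^n)),\qquad F_n(y):=y-(A^n)^T\psi^n(A^ny),\label{eq:centered}
\end{align}
where $\theta^n$ and $\psi^n$ apply one map $\varphi_\beta$ to each channel. Define the \textit{dissipation} by $Q_n(h):=2\|h\|^2-\|(A^n)^Th\|^2\ge0$. Then
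\begin{align}
\|F_n(y)-F_n(y')\|^2\le\|y-y'\|^2-Q_n\big(\psi^n(A^ny)-\psi^n(A^ny')\big).\label{eq:diss}
\end{align}
In particular, $F_n$ and $\theta^n$ are nonexpansive and fix $0$, and $\|y^n\|\le1$ for all $n$.
\end{proposition}

Equation \eqref{eq:diss} is the familiar cocoercivity estimate behind the nonexpansiveness of these layers \cite{meunier,sherry}. We will make use of its last term.

\section{Compression of ResNet-S}\label{sec:compress}

The first result replaces one layer by a sparse unbiased estimator whose variance is controlled by the dissipation.

\begin{lemma}\label{lem:layer}
Let $A=KT$ have $k$ nonzero filters and $\|A\|\le\sqrt2$. Set $m:=\|K\|_F^2$ and $Q(h):=2\|h\|^2-\|A^Th\|^2$. For every $\tau\in(0,1]$ and every integer $t\ge1$, there is a random $k\times k$ matrix $\Lambda$ with $\E\Lambda=I$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\E\|A^T(\Lambda-I)h\|^2\le36\tau\,Q(h)+45\tau\,2^{-t}\|h\|^2$ for every feature $h$ with $k$ channels;
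\item the expected number of nonzero columns of $\Lambda$ is at most $m(\tau^{-1}+1152\,t^4)$;
\item $\E\sum_i|K_i|^2\,|K^T\Lambda e_i|^2\le m(m+3)$.
\end{enumerate}
\end{lemma}

Only the filters that belong to nonzero columns of $\Lambda$ are evaluated in $A^T\Lambda\psi(Ay)$. Applying the lemma to every layer gives the following theorem.

\begin{theorem}\textbf{(Compression, ResNet-S)}\label{thm:compress}\\
Let $\Phi:x^0\mapsto x^{L+1}$ be the feature map of a network in $\F(R)$, and let $\varepsilon\in(0,1]$. There is a random network $\hat\Phi$ with the same input layer and with residual layers of the form \eqref{eq:ordinary} such that
\begin{align*}
\E\big\|\big(\hat\Phi(x^0)-\hat\Phi(0)\big)-\big(\Phi(x^0)-\Phi(0)\big)\big\|^2\le\varepsilon^2\qquad\text{whenever }\|x^0\|\le1.
\end{align*}
It has at most $\nu+1$ residual layers, where $\nu$ is the total number of filters in its convolutions $A_1^n$, and
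\begin{align*}
\E\nu\le CR\left(\varepsilon^{-2}+\log^4(2R)\right).
\end{align*}
\end{theorem}

Thus the effective size of ResNet-S is set by the penalty and not by the depth. The compressed layers need not be symmetric or nonexpansive.

\begin{remark}
In $\F_\kappa(R)$ we have $Q(h)\ge\kappa\|h\|^2$. In this case $\Lambda$ can be taken diagonal: keep the $i$-th filter with probability $\min\{1,|K_i|^2/\tau\}$ and rescale it. By Equation \eqref{eq:dropout} below, this form of dropout has variance at most $9\tau Q(h)/\kappa$. At the endpoint $\sqrt2$, the form $Q$ can vanish on active directions. The proof of Lemma \ref{lem:layer} shows that these directions are concentrated on $O(mt^3)$ combinations of channels, at any resolution, and recovers them by regression.
\end{remark}

\section{Sample Complexity of ResNet-S and ResNet-D}\label{sec:sample}

\subsection{Upper Bounds}

\begin{theorem}\textbf{(Upper Bound, ResNet-S)}\label{thm:upper}\\
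For every probability measure $\mu$ on the unit ball of inputs and every $\varepsilon\in(0,1]$, the covering numbers in $L^2(\mu)$ satisfy
\begin{align}
\log\cN(\F(R),\varepsilon)\le C\,d\left(d_0+R\varepsilon^{-2}+R\log^4(2R)\right)\log\frac{2Rpdd_0}{\varepsilon}.\label{eq:cover}
\end{align}
Consequently,
\begin{align}
\Rad_N(\F(R))\le C\sqrt{\frac{(R+d_0)\,d}{N}}\ \log^{5/2}(2NRpdd_0).\label{eq:upper}
\end{align}
\end{theorem}

Neither the depth nor the size of the residual biases appears, and the resolution enters only through a logarithm. Rademacher complexity is unchanged by adding pointwise limits to a class. Hence Equation \eqref{eq:upper} also holds for infinite-depth limits of these networks, including solutions of the differential inclusion in \cite{zs} that arise as such limits.

\begin{corollary}\label{cor:gen}
Let $(x_i,l_i)$, $i=1,\dots,N$, be independent copies of a labeled input $(x,l)$ with $\|x\|\le1$. Let the loss $\mathcal L$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument. With probability at least $1-\delta$, every network that satisfies Equation \eqref{eq:stable} obeys
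\begin{align*}
\E\,\mathcal L(f(x),l)\le\frac1N\sum_{i=1}^N\mathcal L(f(x_i),l_i)+C\sqrt{\frac{(R_f+d_0)d}{N}}\log^{5/2}(2NR_f\,pdd_0)+C\sqrt{\frac{\log(1/\delta)}N},
\end{align*}
where $R_f:=\max\{1,\sum_n\|K^n\|_F^2\}$.
\end{corollary}

Appending a zero layer changes neither $f$ nor $R_f$. The best guarantee available at depth $L$ is therefore nonincreasing in $L$, which is consistent with the experiments in \cite{zs}.

The next theorem removes the width as well. The outer ReLU is an obstruction here, since it provides $d$ nonlinear units in every layer at no cost in the penalty.

\begin{theorem}\textbf{(Width-free Upper Bound, ResNet-S)}\label{thm:wide}\\
For $\kappa\in(0,1]$ and all $d$ and $d_0$,
\begin{align*}
\Rad_N(\F_\kappa(R))\le C_\kappa\,\frac{R^{3/2}}{\sqrt N}\,\log^4(2NRp).
\end{align*}
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\textbf{(Lower Bound, ResNet-S)}\label{thm:lower}\\
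Let $\delta\in(0,1)$, $R\ge2$, and $D:=\min\{d,R\}$. Assume that $d_0\ge D\ge48\lceil\log_2R\rceil$. Then $\F_1(R)$ shatters a set of $S\le RD$ inputs with a margin $\gamma$ such that
\begin{align*}
\gamma\ge D^{-\delta}/15\qquad\text{and}\qquad\gamma^2S\ge c_\delta RD^{1-\delta},
\end{align*}
where $c_\delta>0$ depends only on $\delta$. Moreover, for all $N\ge RD$,
\begin{align*}
\Rad_N(\F(R))\ge\Rad_N(\F_1(R))\ge\frac12\sqrt{\frac{c_\delta RD^{1-\delta}}{N}}.
\end{align*}
\end{theorem}

For $d_0=d\le R$, Theorems \ref{thm:upper} and \ref{thm:lower} match up to logarithms and the factor $d^{\delta/2}$. In the construction, each unit of the penalty stores almost $d$ labels in one filter. The labels are stored as a codeword, which lets nonexpansive layers read any one of them with margin $d^{-\delta}/15$. Reading a single coordinate would only give a margin of order $d^{-1/2}$.

Control of the size of the features does not have the same effect, as the following elementary example shows.

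\begin{theorem}\textbf{(Lower Bound, ResNet-D)}\label{thm:D}\\
Let $R\ge10$, $d_0=2$, and $d=3$. Replace Equation \eqref{eq:layer} by ResNet-D layers with $b_2^n=0$ and $\|A_1^n\|,\|A_2^n\|\le1$, and keep the other conditions in Equation \eqref{eq:stable}. Require that the squared Frobenius norms of all filters sum to at most $R$. This class shatters $2^{\lfloor(R-4)/6\rfloor}$ inputs with margin $1/2$. On these inputs, the features of the networks used lie in $[0,2]$ and are nonincreasing in the depth.
\end{theorem}

With the same numbers of channels, ResNet-S has complexity at most $\sqrt{R/N}$ up to logarithms.

\section{Discussion}

The two stabilizers of \cite{zs} have very different statistical effects. The sign constraint in ResNet-D bounds the features but leaves the sample complexity exponential in the penalty. The symmetric structure in ResNet-S makes it linear in the penalty, up to logarithms, at every depth.

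Some questions remain open. For $d>R$, our bounds do not match. With $d_0=R$ and $\kappa$ fixed, the quantity $N\Rad_N(\F_\kappa(R))^2$ lies between $R^{2-\delta}$ and $R\min\{d,R^2\}$ for $N\ge R^2$ and large $R$, up to constants and logarithms. We do not know whether the obstacle can raise it above $R^2$, or whether the factor $D^{-\delta}$ in Theorem \ref{thm:lower} can be removed. Our bounds are worst-case statements about classes of networks. They do not describe which network a training algorithm selects, and they do not cover batch normalization.

\appendix

\section{Proofs of the Main Results}\label{sec:proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:basic}]
A composition of two maps $\varphi_\beta$ has the form $t\mapsto\max\{t-u,-v\}$ with $u,v\ge0$. It vanishes at $0$, so $\min\{u,v\}=0$ and the map is $\varphi_{v-u}$.

Let $\bar x^n$ be the features of the zero input. They are constant on each channel, and so are
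\begin{align*}
\beta:=A^n\bar x^n+b_1^n\qquad\text{and}\qquad\gamma:=\bar x^n-(A^n)^T\beta_++b_2^n.
\end{align*}
Subtracting the two trajectories gives Equation \eqref{eq:centered} with $\psi^n=\varphi_\beta$ and $\theta^n=\varphi_\gamma$.

Put $h:=\psi^n(A^ny)-\psi^n(A^ny')$. Since each $\varphi_\beta$ is nondecreasing and $1$-Lipschitz, we have $\langle A^n(y-y'),h\rangle\ge\|h\|^2$. Expanding $\|y-y'-(A^n)^Th\|^2$ yields Equation \eqref{eq:diss}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:layer}]
\textit{Step 1: a small space of channels.} Let $V_0\subset\R^k$ be spanned by the left singular vectors of $K$ with singular value greater than $1/6$, and let $P_0$ be the orthogonal projection onto $V_0$. Then $\dim V_0\le36m$ and $\|(I-P_0)A\|\le1/2$. Set $G:=AA^T$ and $W:=(I-P_0)G$, so that $\|W\|\le2^{-1/2}$. Since $G=W+P_0G$, induction gives
\begin{align}
G^t=W^t+\sum_{s=0}^{t-1}W^sP_0G^{t-s}.\label{eq:krylov}
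\end{align}
The operator $W^s$ is a convolution with at most $(4s+1)^2$ matrix coefficients. Let $V$ be the span of the images of $V_0$ under all these coefficients, for $0\le s<t$. Let $P$ be the orthogonal projection onto $V$. Then
\begin{align*}
r:=\dim V\le576\,mt^3,
\end{align*}
and Equation \eqref{eq:krylov} gives $(I-P)G^t=(I-P)W^t$.

Let $\Pi$ be the spectral projection of $G$ for the interval $[1,2]$. Since $Q(h)=\langle h,(2I-G)h\rangle$, we have $\|(I-\Pi)h\|^2\le Q(h)$. Also $\Pi h=G^th'$ for some $h'$ with $\|h'\|\le\|h\|$, so $\|(I-P)\Pi h\|\le2^{-t/2}\|h\|$. Therefore,
\begin{align}
\|(I-P)h\|^2\le2Q(h)+2\cdot2^{-t}\|h\|^2.\label{eq:near}
\end{align}

\textit{Step 2: regression.} We construct a random matrix $Z$ with at most $2rt$ nonzero columns such that
\begin{align}
\E\|(I-Z)h\|^2\le2\|(I-P)h\|^2+2^{-t}\|h\|^2\qquad\text{for all }h.\label{eq:reg}
\end{align}
If $r=0$, take $Z=0$. Otherwise, draw $2r$ independent indices $i$ with probabilities $P_{ii}/r$, and let $D$ be the sum of the corresponding matrices $e_ie_i^T/(2P_{ii})$. Since $|Pe_i|^2=P_{ii}$, for every feature $g$ we have
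\begin{align*}
\E\,PDg=Pg,\qquad\E\|P(D-I)g\|^2\le2r\sum_{i:P_{ii}>0}\frac{P_{ii}}r\,\frac{\|g_i\|^2}{4P_{ii}}\le\frac12\|g\|^2.
\end{align*}
Take independent copies $D_0,\dots,D_{t-1}$ and set $Z_0:=0$ and $Z_{s+1}:=Z_s+PD_s(I-Z_s)$. Each step adds at most $2r$ nonzero columns. The range of $Z_s$ lies in $V$, so $Z_{s+1}-P=P(D_s-I)(I-Z_s)$. Hence,
\begin{align*}
\E\|(Z_{s+1}-P)h\|^2\le\frac12\E\|(I-Z_s)h\|^2=\frac12\|(I-P)h\|^2+\frac12\E\|(Z_s-P)h\|^2.
\end{align*}
Iterating gives $\E\|(Z_t-P)h\|^2\le\|(I-P)h\|^2+2^{-t}\|h\|^2$. Thus $Z:=Z_t$ satisfies Equation \eqref{eq:reg}.

\textit{Step 3: sampling the remainder.} Let $\pi_i:=\min\{1,|K_i|^2/\tau\}$. Let $\Xi$ be a diagonal matrix, independent of $Z$, whose entries are independent and equal $1/\pi_i$ with probability $\pi_i$ and $0$ otherwise. Since $(\pi_i^{-1}-1)|K_i|^2\le\tau$, we have
\begin{align}
\E\|K^T(\Xi-I)g\|^2\le\tau\|g\|^2,\qquad\E\|A^T(\Xi-I)g\|^2\le9\tau\|g\|^2.\label{eq:dropout}
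\end{align}
Set $\Lambda:=Z+\Xi(I-Z)$. Then $\Lambda-I=(\Xi-I)(I-Z)$ has mean zero, and (i) follows from Equations \eqref{eq:near}--\eqref{eq:dropout}. A nonzero column of $\Lambda$ is a nonzero column of $Z$ or of $\Xi$, which gives (ii). Finally, Equations \eqref{eq:reg} and \eqref{eq:dropout}, applied to the constant feature $e_i$, give $\E|K^T\Lambda e_i|^2\le|K_i|^2+3\tau$. This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:compress}]
Delete all zero filters. Set $m_n:=\|K^n\|_F^2$, $\tau:=\varepsilon^2/110$, and $t:=\lceil\log_2(405R)\rceil$. Choose independent matrices $\Lambda_n$ by Lemma \ref{lem:layer}. By homogeneity of ReLU,
\begin{align}
\hat F_n(y):=y-(A^n)^T\Lambda_n\psi^n(A^ny)=y-\sum_iT^T\big(v_i\,\varphi_{\beta_i}(u_i\cdot Ty)\big),\label{eq:sparse}
\end{align}
where $u_i:=K_i^n/|K_i^n|$ and $v_i:=|K_i^n|\,(K^n)^T\Lambda_ne_i$. The sum runs over the nonzero columns of $\Lambda_n$. The total number $\nu$ of these terms, over all layers, satisfies
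\begin{align}
\E\nu\le\nu_0:=R(\tau^{-1}+1152\,t^4),\qquad\E\sum_{n,i}|v_i|^2\le4R^2.\label{eq:count}
\end{align}

Fix an input, and let $z^1:=y^1$ and $z^{n+1}:=\theta^n(\hat F_n(z^n))$. Define
\begin{align*}
q_n:=\E\,Q_n(\psi^n(A^nz^n)),\qquad V_n:=\E\|\hat F_n(z^n)-F_n(z^n)\|^2.
\end{align*}
The matrix $\Lambda_n$ is independent of $z^n$, and $\|\psi^n(A^nz)\|^2\le9m_n\|z\|^2$. Thus Lemma \ref{lem:layer} gives
\begin{align}
V_n\le36\tau q_n+\tau\,\frac{m_n}R\,\E\|z^n\|^2.\label{eq:V}
\end{align}
Given $z^n$, the mean of $\hat F_n(z^n)$ is $F_n(z^n)$. By Proposition \ref{prop:basic},
\begin{subequations}\label{eq:rec}
\begin{align}
\E\|z^{n+1}\|^2&\le\E\|z^n\|^2-q_n+V_n,\label{eq:rec1}\\
\E\|z^{n+1}-y^{n+1}\|^2&\le\E\|z^n-y^n\|^2+V_n.\label{eq:rec2}
\end{align}
\end{subequations}
Since $36\tau\le1/2$, Equations \eqref{eq:V} and \eqref{eq:rec1} imply $\E\|z^n\|^2\le e^\tau\le2$ and then $\sum_nq_n\le2(1+2\tau)\le3$. Therefore $\sum_nV_n\le110\tau$, and Equation \eqref{eq:rec2} gives $\E\|z^{L+1}-y^{L+1}\|^2\le\varepsilon^2$.

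Call a layer \textit{active} if $\Lambda_n\ne0$. In an inactive layer, $\hat F_n$ is the identity. Between two active layers, the maps $\theta^n$ compose to a single $\varphi_\beta$ on each channel. This leaves at most $\nu+1$ layers. After the constants in the maps $\varphi_\beta$ are moved into the biases, each has the form \eqref{eq:ordinary}, and $z^{L+1}=\hat\Phi(x^0)-\hat\Phi(0)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
We round the parameters of the compressed network. Since that network need not be stable, the rounding errors are included in Equation \eqref{eq:rec}. Keep the notation of the last proof. Let $\mathsf S$ be the projection onto the unit ball of features, and set
\begin{align*}
\rho:=\frac{\tau}{40\sqrt{dd_0}\,(2\nu_0+4R^2)}.
\end{align*}
All rounding is toward zero, to multiples of $\rho$.

\textit{The rounded network.} First apply the rounded filters $K^0$, and then $\mathsf S$. For each active layer, in order, do the following.
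\begin{enumerate}[label=(\alph*)]
\item Apply the composition of the maps $\theta^n$ that precede this layer and have not been applied yet. Its parameters are first clipped to $[-\sqrt p,\sqrt p]$ and rounded.
\item Apply the map \eqref{eq:sparse}, with $\beta_i$ clipped to $[-3\sqrt p,3\sqrt p]$ and with $u_i,v_i,\beta_i$ rounded.
\item Apply $\mathsf S$.
\end{enumerate}
At the end, perform (a) for the remaining maps $\theta^n$, and read out with rounded values of $w$ and $f(0)$. Recall that $f(x^0)=f(0)+w\cdot P_gy^{L+1}$. The clipping has no effect, because a feature in the unit ball has pixel values of size at most $\sqrt p$.

\textit{The error.} Let $z^n$ now denote the state of the rounded network after the last active layer before $n$ (or after the input layer), followed by the \textit{exact} pending maps $\theta$ up to $\theta^{n-1}$. It lies in the unit ball and depends only on $\Lambda_1,\dots,\Lambda_{n-1}$. Write
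\begin{align*}
z^{n+1}=\theta^n\big(\mathsf S(\hat F_n(z^n))\big)+e^n.
\end{align*}
In an inactive layer, $e^n=0$. In an active layer, the rounding in (a) moves the state by at most $\rho\sqrt d$, and the vectors $u_i$ and $v_i$ move by at most $3\rho\sqrt d$. Each scalar feature $\varphi_{\beta_i}(u_i\cdot Tz)$ has norm at most $3$ and changes by at most $13\rho\sqrt d$. Therefore,
\begin{align*}
\|e^n\|\le40\rho\sqrt d\sum_i(1+|v_i|),
\end{align*}
where the sum runs over the retained filters of layer $n$. By Equation \eqref{eq:count}, $\sum_n\E\|e^n\|\le\tau$. Also, $\|z^1-y^1\|\le9\rho\sqrt{dd_0}\le\tau$.

The map $\mathsf S$ is nonexpansive and fixes both $0$ and $F_n(y^n)$. The features $z^{n+1}$, $z^{n+1}-e^n$, and $y^{n+1}$ all lie in the unit ball. Thus Equations \eqref{eq:rec1} and \eqref{eq:rec2} hold with the additional terms $2\E\|e^n\|$ and $4\E\|e^n\|$, respectively, and Equation \eqref{eq:V} is unchanged. As before, $\sum_nq_n\le3$ and $\E\|z^{L+1}-y^{L+1}\|^2\le C\varepsilon^2$. The final rounding adds at most $C\rho\sqrt d$. Hence the output $\tilde f$ of the rounded network satisfies $\E\|\tilde f-f\|_{L^2(\mu)}^2\le C\varepsilon^2$.

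\textit{Counting.} By Markov's inequality, there is an outcome with
\begin{align*}
\|\tilde f-f\|_{L^2(\mu)}\le C\varepsilon,\qquad\nu\le4\nu_0,\qquad\max|v_i|\le4R.
\end{align*}
This $\tilde f$ is determined by $\nu$, by one of at most $2^\nu$ groupings of the filters into layers, and by at most $Cd(d_0+\nu)$ multiples of $\rho$ of size at most $4R\sqrt p$. Since $\log(1/\rho)\le C\log(2Rdd_0/\varepsilon)$, Equation \eqref{eq:cover} follows after rescaling $\varepsilon$.

The functions in $\F(R)$ are bounded by $2$. Equation \eqref{eq:upper} follows from Theorem \ref{thm:entropy}(i) with $\alpha=N^{-1/2}$, applied to the empirical measure.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:gen}]
For $j=0,1,\dots$, apply Theorem \ref{thm:uniform} and Equation \eqref{eq:upper} to $\F(2^j)$, with failure probability $2^{-j-1}\delta$. For a given $f$, use the least $j$ with $R_f\le2^j$. The additional term $C\sqrt{(j+1)/N}$ is absorbed by the complexity term.
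\end{proof}

To prove Theorem \ref{thm:wide}, we first bound the complexity of one channel as a function of the earlier activations. Fix inputs $x_1,\dots,x_N$ in the unit ball. Let $\Omega$ be the set of pairs (input index, pixel), and let $\|\cdot\|_\Omega$ be the root mean square norm on $\Omega$. The input patches define a function $X:\Omega\to\R^{9d_0}$ with $\|X\|_\Omega\le3$. A \textit{shift} of a function on $\Omega$ is its translate by one of the nine offsets in a patch.

\begin{lemma}\label{lem:read}
Given $g_1,\dots,g_M\in\R^\Omega$, let $\mathcal A$ be the set of functions
\begin{align}
\max\{a\cdot X+L_0+c,\ L_0+c_0,\ \dots,\ L_M+c_M\},\qquad L_s:=\sum_{k>s}a_kg_k,\label{eq:atom}
\end{align}
where $|a|+\sum_k|a_k|\,\|g_k\|_\Omega\le1$, and where the constants $c,c_0,\dots,c_M$ lie in $[-\infty,0]$ and the largest is $0$. Let $\mathcal H$ be the absolutely convex hull of the shifts of the elements of $\mathcal A$. For $B\ge1$ and $\eta\in(0,1]$,
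\begin{align*}
\log\cN\big(\{\varphi_\beta\circ g:\ g\in B\mathcal H,\ \beta\in\R\cup\{\infty\}\},\eta\big)\le CB^2\eta^{-2}\log^3(2|\Omega|(M+1)).
\end{align*}
\end{lemma}

\begin{proof}
Put $\lambda:=\log(2|\Omega|(M+1))$. We may assume that all $g_k\ne0$. The function \eqref{eq:atom} is bounded in absolute value by $|a\cdot X|+\sum_k|a_kg_k|$, so its norm is at most $3$.

We first cover $\mathcal A$ at a scale $\eta\in[|\Omega|^{-1/2},1]$. Round each $a_k$, independently and without bias, to one of the two nearest multiples $\hat a_k$ of $\Delta_k:=\eta^2/\|g_k\|_\Omega$. Then $\E|\hat a_k|=|a_k|$ and $\operatorname{Var}\hat a_k\le|a_k|\Delta_k$. Let $\hat L_s$ be the rounded sums. Doob's inequality, applied at each point of $\Omega$, gives
\begin{align*}
\E\Big\|\max_s|\hat L_s-L_s|\Big\|_\Omega^2\le4\sum_k|a_k|\Delta_k\|g_k\|_\Omega^2\le4\eta^2,\qquad\E\sum_k|\hat a_k|/\Delta_k\le\eta^{-2}.
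\end{align*}
Fix an outcome in which the two quantities are at most $12\eta^2$ and $3\eta^{-2}$, respectively. There are at most $(2M+1)^{3\eta^{-2}}$ possible vectors $(\hat a_k)$. There are at most $3\eta^{-2}+1$ distinct sums $\hat L_s$, and for each of them only the largest constant $c_s$ matters.

By Theorem \ref{thm:entropy}(ii), the class $\{a\cdot X:|a|\le1\}$ has an $\eta$-net of cardinality $\exp(C\eta^{-2})$. Replace $a\cdot X$ by an element of this net. The nonconstant part of each term in the maximum is now bounded pointwise by $6\sqrt{|\Omega|}$. We can therefore clip the constants to $[-12\sqrt{|\Omega|},0]$ without changing the maximum, and round them to multiples of $\eta$. This proves that $\log\cN(\mathcal A,C\eta)\le C\eta^{-2}\lambda$.

By Theorem \ref{thm:entropy}(i), the Gaussian width of $\mathcal A$ is at most $C\lambda^{3/2}$. Since $0\in\mathcal A$, adding shifts and negatives multiplies the width by at most $18$, and taking the convex hull does not change it. Theorem \ref{thm:entropy}(ii) now gives $\log\cN(B\mathcal H,\eta)\le CB^2\eta^{-2}\lambda^3$ for all $\eta>0$. Finally, $\beta$ can be clipped to $[-3B\sqrt{|\Omega|},3B\sqrt{|\Omega|}]$ and rounded to a multiple of $\eta$. This only changes the constant.
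\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:wide}]
All features are now functions on $\Omega$, and all norms are $\|\cdot\|_\Omega$. Fix $f\in\F_\kappa(R)$ and $\varepsilon\in[N^{-1/2},1]$, and set
\begin{align*}
J:=\lceil\log_2(3\sqrt R/\varepsilon^2)\rceil,\qquad\tau:=\frac{\kappa\varepsilon^2}{36J},\qquad\lambda:=\log(2NRp).
\end{align*}
Replacing a filter and its bias by $k$ copies, each divided by $\sqrt k$, changes neither the layer, nor its norm, nor the penalty. We may thus assume that every residual filter satisfies $0<m_i:=|K_i|^2\le\tau$. With $u_i:=K_i/|K_i|$, we can write
\begin{align*}
F_n(z)=z-\sum_{i\in n}m_iT^T(u_if_i(z)),\qquad f_i(z):=\varphi_{\beta_i}(u_i\cdot Tz),
\end{align*}
where $i\in n$ ranges over the filters of layer $n$. By Equation \eqref{eq:diss}, $\|F_n(z)\|^2\le\|z\|^2-\kappa\sum_{i\in n}m_i\|f_i(z)\|^2$.

\textit{Step 1: a random process.} Keep each filter independently with probability $m_i/\tau$. Let $z^1:=y^1$ and
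\begin{align}
z^{n+1}:=\theta^n\Big(z^n-\tau\sum_{i\in n\text{ kept}}T^T(u_iH_i)\Big),\label{eq:process}
\end{align}
where the functions $H_i\in\R^\Omega$ are defined as follows.

Let $g_1,\dots,g_M$ list, in order, the shifts of the functions $H_i$ kept before layer $n$. Let $\mathcal A$ and $\mathcal H$ be the corresponding classes in Lemma \ref{lem:read}. Each $\varphi_\beta$ is the maximum of a translation and a constant. By induction on Equation \eqref{eq:process}, the $k$-th channel of $z^n$ therefore belongs to $B_k\mathcal A$, where
\begin{align*}
B_k:=|K^0_k|+\tau\sum_{i\text{ kept before }n}|u_{i,k}|_1\,\|H_i\|.
\end{align*}
Here $|u_{i,k}|_1$ is the $\ell^1$ norm of the nine entries of $u_i$ in channel $k$. A unit vector $u\in\R^{9d}$ satisfies $\sum_k|u_k|_1^2\le9$. By the Cauchy--Schwarz inequality,
\begin{align}
u\cdot Tz^n\in B\mathcal H,\qquad B:=3\sqrt R+9\tau\sum_{i\text{ kept before }n}\|H_i\|.\label{eq:B}
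\end{align}

For $j=0,\dots,J$, fix a net as in Lemma \ref{lem:read} at the scale $2^{-j}/\sqrt R$. We choose these nets by a rule that depends only on the inputs and on the earlier functions $H_i$, and not otherwise on $f$. For $i\in n$, write $f_i:=f_i(z^n)$ and let $f_{i,j}$ be a nearest element of the $j$-th net. Set
\begin{align*}
H_i:=f_{i,0}+\sum_{j=1}^J4^j\chi_{ij}(f_{i,j}-f_{i,j-1}),
\end{align*}
where the $\chi_{ij}$ are independent Bernoulli variables with means $4^{-j}$. Given the earlier layers, $H_i$ has mean $f_{i,J}$ and variance at most $9J/R$. Hence,
\begin{align}
\E\|H_i\|^2\le2\E\|f_i\|^2+11J/R.\label{eq:H}
\end{align}

\textit{Step 2: the error.} Given the earlier layers, the argument of $\theta^n$ in Equation \eqref{eq:process} has a mean within $\sigma_n:=3\cdot2^{-J}R^{-1/2}\sum_{i\in n}m_i$ of $F_n(z^n)$. Note that $\sum_n\sigma_n\le\varepsilon^2\le1$. Its expected conditional variance is at most $V_n:=9\tau\sum_{i\in n}m_i\E\|H_i\|^2$. Put $q_n:=\sum_{i\in n}m_i\E\|f_i\|^2$. Using $(a+\sigma)^2\le(1+\sigma)a^2+2\sigma$ for $\sigma\in[0,1]$, we obtain
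\begin{align*}
\E\|z^{n+1}\|^2&\le(1+\sigma_n)\E\|z^n\|^2-\kappa q_n+2\sigma_n+V_n,\\
\E\|z^{n+1}-y^{n+1}\|^2&\le(1+\sigma_n)\E\|z^n-y^n\|^2+2\sigma_n+V_n.
\end{align*}
By Equation \eqref{eq:H}, $V_n\le\frac\kappa2q_n+99\tau J\sum_{i\in n}m_i/R$. Since $\prod_n(1+\sigma_n)\le e$, the first inequality gives $\sum_nq_n\le C/\kappa$. Therefore,
\begin{align*}
\E\Big[\tau\sum_{i\text{ kept}}\|H_i\|^2\Big]=\sum_im_i\E\|H_i\|^2\le C_\kappa J.
\end{align*}
The second inequality then gives $\E\|z^{L+1}-y^{L+1}\|^2\le C_\kappa\varepsilon^2$.

\textit{Step 3: counting.} By Markov's inequality, there is an outcome for which
\begin{gather*}
\|z^{L+1}-y^{L+1}\|\le C_\kappa\varepsilon,\qquad\#\{i\text{ kept}\}\le\frac{5R}\tau,\qquad\tau\sum_{i\text{ kept}}\|H_i\|^2\le C_\kappa J,\\
\sum_{i\text{ kept}}\Big(1+\sum_{j=1}^J4^j\chi_{ij}\Big)\le\frac{5(J+1)R}\tau.
\end{gather*}
For this outcome, the Cauchy--Schwarz inequality gives $B^2\le C_\kappa RJ$ in every layer. An element of the $j$-th net can then be named with $C_\kappa R^2J\,4^j\lambda^3$ bits.

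Record the number of kept filters and their grouping into layers. For each kept filter, record the bits $\chi_{ij}$, the name of $f_{i,0}$, and the names of $f_{i,j}$ and $f_{i,j-1}$ whenever $\chi_{ij}=1$. The nets and the functions $H_i$ can be reconstructed in order from this record.

Equation \eqref{eq:B} also shows that $w\cdot z^{L+1}\in B\mathcal H$. Record an $\varepsilon$-approximation of this function and one of $f(0)$. After averaging over the pixels, these determine $(f(x_1),\dots,f(x_N))$ up to $C_\kappa\varepsilon$ in root mean square. Since $J\le C\lambda$, the length of the record is at most
\begin{align*}
C_\kappa\,R^2J\lambda^3\cdot\frac{JR}{\tau}\le C_\kappa R^3\lambda^6\varepsilon^{-2}.
\end{align*}
This bounds $\log\cN(\F_\kappa(R),C_\kappa\varepsilon)$ in the empirical norm. Theorem \ref{thm:entropy}(i) completes the proof.
\end{proof}

For the lower bounds, we use constant images and filters supported on the center pixel, so features are vectors in $\R^d$. The next lemma lets nonexpansive layers look up the entries of a table.

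\begin{lemma}\label{lem:lookup}
Let $U,V\subset\R^d$ be orthogonal subspaces, and let $\sigma>0$. Let $u_1,\dots,u_J\in U$ and $v_1,\dots,v_J\in V$ be unit vectors with $u_i\cdot u_j\le3/4$ for $i\ne j$. There is a composition of $J$ maps $y\mapsto y-a(a\cdot y-\beta)_+$, with $|a|=1$ and $\beta\ge0$, that sends
\begin{align*}
\sigma u_j+z\ \longmapsto\ \tfrac45\sigma u_j+\tfrac1{10}\sigma v_j+z
\end{align*}
for every $j$ and every $z$ orthogonal to $U\oplus V$.
\end{lemma}

\begin{proof}
Set $\alpha:=2/\sqrt5$, $a_i:=\alpha(u_i-v_i/2)$, and $\beta:=3\alpha\sigma/4$. Apply the maps in the order $i=1,\dots,J$. Those with $i<j$ fix $\sigma u_j+z$. The $j$-th map has activation $\alpha\sigma/4$ and produces the stated vector $y$. For $i>j$, we have $a_i\cdot y\le\alpha\sigma(3/5+1/20)<\beta$, so $y$ does not move again.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
The maps in Lemma \ref{lem:lookup} are nonexpansive and fix $0$, so they preserve the unit ball. Take $b^0=\mathbf 1$ and $b_2^n=0$, and write $x^n=y^n+\mathbf 1$. The outer ReLU is then inactive, and each of these maps is a layer of the form \eqref{eq:layer} that adds $1$ to the penalty.

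\textit{The code.} For every $r\ge1$, there is a map $E:\{\pm1\}^r\to\{\pm1\}^{12r}$ with $E(m)\cdot E(m')\le6r$ whenever $m\ne m'$. Indeed, by Hoeffding's inequality, a random map fails with probability at most $4^re^{-3r/2}<1$. Fix $r=r(\delta)$ such that $s:=12r$ satisfies $s^\delta\ge768$.

Define $E_l:\{\pm1\}^{r^l}\to\{\pm1\}^{s^l}$ recursively, starting from the identity $E_0$. Split the message into $r$ blocks and encode each by $E_{l-1}$. Arrange the results as the rows of an $r\times s^{l-1}$ array, and apply $E$ to each column. Thus $E_l(m)$ consists of $s^{l-1}$ groups of length $s$. Decoding the $i$-th bit of every group gives $E_{l-1}$ of the $i$-th block of $m$.

Let $k$ be the largest integer $k\ge0$ with $2^{r+3}s^k\le D$, or $k=0$ if there is none. Put $J:=\lfloor R/4\rfloor$. The same random argument gives unit vectors $u_1,\dots,u_J$ in dimension $12\lceil\log_2R\rceil$ with pairwise inner products at most $1/2$.

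\textit{The inputs.} We use the following disjoint sets of channels:
\begin{itemize}
\item an address register of dimension $12\lceil\log_2R\rceil$;
\item data registers $Y_l$ of dimension $s^l$, for $0\le l\le k$;
\item control registers $C_l$, each made of $s^{l-1}$ copies of $\R^r$, for $1\le l\le k$.
\end{itemize}
Their total dimension is at most $D/4+2s^k\le D/2$. Let $A^0$ be the identity on these channels and zero on the others. Set $\sigma_l:=(10\sqrt2)^{-1}(\sqrt2/10)^{k-l}$.

There is one input for each $j\le J$ and each $(i_1,\dots,i_k)\in\{1,\dots,r\}^k$. It contains $u_j/\sqrt2$ in the address register, zero in the data registers, and $\sigma_ls^{-(l-1)/2}e_{i_l}$ in each copy of $\R^r$ in $C_l$. Its squared norm is $\frac12+\sum_{l\ge1}\sigma_l^2<1$. The number of inputs is $S:=Jr^k\le RD$.

\textit{The network.} Given signs for all inputs, collect those with address $j$ in a message $m_j\in\{\pm1\}^{r^k}$. Order it so that $i_k$ selects a block, $i_{k-1}$ selects a block of that block, and so on. Apply Lemma \ref{lem:lookup} with $\sigma=1/\sqrt2$ and $v_j=s^{-k/2}E_k(m_j)\in Y_k$. This writes $\sigma_ks^{-k/2}E_k(m_j)$ in $Y_k$.

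Suppose that $l\ge1$, that $Y_l$ contains $\sigma_ls^{-l/2}E_l(m)$, and that $Y_{l-1}$ is still zero. Pair each group of $Y_l$ with its own copy of $\R^r$ in $C_l$ and its own coordinate of $Y_{l-1}$. The group and the copy together contain $\sqrt2\,\sigma_ls^{-(l-1)/2}$ times one of the unit vectors
\begin{align*}
\frac1{\sqrt2}\left(\frac{E(m')}{\sqrt s},\,e_i\right),\qquad m'\in\{\pm1\}^r,\quad1\le i\le r.
\end{align*}
These $r2^r$ vectors have pairwise inner products at most $3/4$. By Lemma \ref{lem:lookup}, $r2^r$ layers write $\sigma_{l-1}s^{-(l-1)/2}m'_i$ in the assigned coordinate of $Y_{l-1}$, and they do not affect the other groups. After all groups have been treated, $Y_{l-1}$ contains $\sigma_{l-1}s^{-(l-1)/2}E_{l-1}$ of the $i_l$-th block of $m$.

By induction, $Y_0$ finally contains the prescribed sign times $\gamma:=\sigma_0\ge8^{-k}/15$. Let $f$ read this coordinate of $y^{L+1}$, so that $f(0)=0$. The penalty is at most
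\begin{align*}
\frac D2+J+r2^r\sum_{l=1}^ks^{l-1}\le\frac R2+\frac R4+\frac R8\le R.
\end{align*}
Since $8^k\le s^{\delta k}\le D^\delta$, the margin is as claimed. Since $s^{k+1}>2^{-r-3}D$,
\begin{align*}
\gamma^2S\ge\frac J{225}\left(\frac s{768}\right)^k\ge\frac J{225}\,s^{(1-\delta)k}\ge c_\delta RD^{1-\delta}.
\end{align*}

For $N\ge S$, form a sample from the shattered inputs in which each occurs at least $\lfloor N/S\rfloor\ge N/(2S)$ times. Choose the sign of $f$ at each input to agree with the sum of its signs $\zeta_i$. Khintchine's inequality $\E|\zeta_1+\dots+\zeta_n|\ge\sqrt{n/2}$ gives $\Rad_N(\F_1(R))\ge\frac\gamma2\sqrt{S/N}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:D}]
Let $S:=2^{\lfloor(R-4)/6\rfloor}\ge2$, and let $u_1,\dots,u_S$ be equally spaced on the unit circle. The input layer sends $u\in\R^2$ to $(u+\mathbf 1,1)$ and contributes $2$ to the penalty. Only the third channel, denoted by $z$, will change.

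Let $I$ be the set of indices that should receive a negative sign. For each $j\in I$, use the layer
\begin{align*}
z\mapsto\Big(z-S^{-1}\big(u_j\cdot u-\cos(2\pi/S)\big)_+\Big)_+,
\end{align*}
where $A_1$ and $A_2\ge0$ both have norm $S^{-1/2}$. These layers contribute at most $2$ in total. Afterward, $z=1$ on the inputs outside $I$. On the inputs in $I$, we have $1-z=S^{-1}(1-\cos(2\pi/S))\ge S^{-3}$.

The ResNet-D layer $z\mapsto(z-(1-z)_+)_+$ contributes $2$ to the penalty and replaces $1-z$ by $\min\{2(1-z),1\}$. After $3\log_2S$ such layers, $z=0$ on $I$ and $z=1$ outside $I$. Take $f:=z-1/2$. The total penalty is at most $4+6\log_2S\le R$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

We state the standard results on empirical processes that were used above.

\begin{theorem}\label{thm:entropy}
(Dudley and Sudakov; see \cite[Chapter 5]{wainwright})
Let $\Omega$ be a finite set with the root mean square norm, and let $\mathcal G\subset\R^\Omega$ be a nonempty subset of the ball of radius $3$. Define the width
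\begin{align*}
\mathfrak w:=\E\sup_{g\in\mathcal G}|\Omega|^{-1/2}\sum_{\omega\in\Omega}\zeta_\omega g(\omega),
\end{align*}
where the $\zeta_\omega$ are independent, and are either all uniform signs or all standard Gaussians.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,3]$, we have $\mathfrak w\le C\alpha\sqrt{|\Omega|}+C\int_\alpha^3\sqrt{\log\cN(\mathcal G,\eta)}\,d\eta$.
\item In the Gaussian case, $\eta\sqrt{\log\cN(\mathcal G,\eta)}\le C\mathfrak w$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:uniform}
(\cite[Theorem 3.3 and Lemma 5.7]{mohri})
For data and a loss as in Corollary \ref{cor:gen}, with probability at least $1-\delta$, every $f$ in a class $\F$ satisfies
\begin{align*}
\E\,\mathcal L(f(x),l)\le\frac1N\sum_{i=1}^N\mathcal L(f(x_i),l_i)+2\Rad_N(\F)+\sqrt{\frac{\log(1/\delta)}{2N}}.
\end{align*}
\end{theorem}

\end{document}
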